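# Total Preservation of Expert Matchings and the Complexity of Comparative Conditional Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

A matching measure rates a given profile against a requested one by the weighted share of the requirements that are met. Martinez Gil, Paoletti, Rácz, Sali and Schewe asked whether constraints on an expert's judgements can guarantee that some weights reproduce all of the expert's comparisons. For a knowledge base without hierarchy this is essentially the finite representation problem for comparative conditional probability. We study both problems when the complete ranking, ties included, is given explicitly.

With $n$ concepts and no hierarchy the ranking has size $N=2^{\Theta(n)}$, and standard methods decide the existence of weights in time $N^{O(\log N)}$. We show that under the Exponential Time Hypothesis time $N^{o(\log N/\log\log N)}$ does not suffice. Under this hypothesis, therefore, the linear programming test for comparative probability has no polynomial-time counterpart for conditional probability. Without any hypothesis, the weights that reproduce a single ranking can form $2^{\Omega(n^2)}$ connected components, which is optimal up to the constant in the exponent. For lattices of width two we show that the problem is complete for the existential theory of the reals, and that no finite list of first-order constraints characterises it.

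## 1 Introduction

In the matching theory of [1] the concepts of a knowledge base form a finite lattice, and a profile is an upward closed set of concepts, called a filter. Positive weights on the concepts determine the matching value
$$\mu_w(\mathcal F,\mathcal G)=\frac{w(\mathcal F\cap\mathcal G)}{w(\mathcal G)}$$
of a given profile $\mathcal F$ for a requested profile $\mathcal G$. The weights are to be obtained from a human expert, whose judgements are trusted only as a ranking.

If the expert compares candidates for the same job, each judgement is a linear inequality in the weights. An expert may also say that one candidate suits one job better than a second candidate suits a different job. Weights that respect all judgements of this kind are said to preserve the matching *totally*. Section 4.4 of [1] leaves open whether further plausibility constraints can ensure that such weights exist.

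The matching value is the conditional probability of $\mathcal F$ given $\mathcal G$. The question therefore includes a problem going back to Koopman [2]: which orderings of conditional events on a finite set come from a probability measure? For unconditional events the answer is given by the theorems of Kraft, Pratt and Seidenberg [6] and Scott [7]. Representability is then a linear program, every failure has a short certificate, and the representing measures form a convex set. We ask how much of this survives conditioning.

### 1.1 Our Contribution

Throughout, the input is the complete table of the expert's comparisons, and ties are allowed.

Our main result (Theorem 5.3) concerns *flat* lattices, in which all concepts other than top and bottom are incomparable. It holds equally for comparative conditional probability. For $n$ concepts the table has size $N=2^{\Theta(n)}$, and real algebraic geometry decides the problem in time $2^{O(n^2)}$. We prove that time $2^{o(n^2/\log n)}$ is impossible under the Exponential Time Hypothesis (ETH). Under ETH the problem is thus neither solvable in polynomial time nor NP-hard, and its running time is determined up to a factor $\log n$ in the exponent. Under the nondeterministic version of ETH, failures have no certificates verifiable in polynomial time. We also prove unconditionally that the largest number of connected components of the set of weights for one table is $2^{\Theta(n^2)}$.

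For lattices of width two the table has polynomial size. Here the problem is complete for the existential theory of the reals, $\exists\mathbb R$ (Theorem 6.1). The construction also shows, without any hypothesis, that no first-order sentence characterises total preservation (Corollary 6.2). This answers the question of [1] negatively for finite lists of constraints of the kind considered there.

The main difficulty is the size of the table. A reduction that spends one concept per Boolean variable proves nothing on flat lattices, because writing down the table takes as long as exhaustive search. We need to store a number of bits proportional to $n$ in a constant number of weights. The table must force these bits to be well formed, yet none of its exponentially many entries may reveal them. Lemma 3.1 achieves this. It rests on the fact that every comparison is a quadratic form of rank at most four.

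### 1.2 Related Work

Luce [3] gave sufficient conditions for representing comparative conditional probability. Suppes and Zanotti [5] gave necessary and sufficient conditions on an enlarged, infinite domain of functions. Domotor [4] proposed cancellation axioms for the finite case, and his argument is re-examined in [10, Section 4.2]. Results excluding finite universal axiomatisations in measurement theory go back to Scott and Suppes [8].

The closest complexity results are those of Mossé, Ibeling and Icard [9] and of Ibeling, Icard, Mierzewski and Mossé [10]. They show that satisfiability of *formulas* comparing conditional probabilities is $\exists\mathbb R$-complete. A formula prescribes only a few comparisons, and its hardness does not carry over to complete tables. For unconditional probability, for instance, formulas are NP-complete whereas tables are decidable in polynomial time. We know of no earlier superpolynomial lower bound for complete conditional orders.

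The weaker notion of ranking preservation in [1] imposes only linear inequalities and can be tested by linear programming. As stated, Lemma 4.4 of [1], on which the existence theorem for that notion rests, conflicts with the five-element example of [6]. We use neither that lemma nor that theorem.

Several of our tools are borrowed. Encoding equations in a complete combinatorial description is the method of Mnëv [11] and Shor [12]. Hoffmann and Merckx [13] apply it to complete orders of slopes, placing gadgets at rapidly increasing scales as we do. Splitting a value into shares so that a few observations reveal nothing comes from private circuits [14]. Routing networks [15] are a standard way to give formulas a regular structure, see [16]. Other natural problems of quasi-polynomial complexity are studied in [17].

### 1.3 Organisation of the Article

Section 2 states the problems and the upper bounds. Section 3 shows how to constrain a number while concealing it from all comparisons, and Section 4 does the same for a system of equations. Section 5 combines the two for flat lattices and conditional probability. Section 6 treats width two, and Section 7 concludes.

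## 2 Total Preservation and Sign Tables

### 2.1 Matchings and Conditional Probability Orders

Let $\mathcal L$ be a finite lattice with $n$ elements. As in [1], a *filter* is a non-empty upward closed subset, and $\mathbb F$ is the set of filters. A *weighting* is a map $w:\mathcal L\to\mathbb R_{>0}$, extended additively to subsets. We do not normalise $w$, since scaling does not change $\mu_w$.

**Definition 2.1.** A *matching* is a function $h:\mathbb F\times\mathbb F\to[0,1]$. A weighting $w$ *totally preserves* $h$ if
$$h(\mathcal F,\mathcal G)\ge h(\mathcal F',\mathcal G')\iff\mu_w(\mathcal F,\mathcal G)\ge\mu_w(\mathcal F',\mathcal G')$$
for all filters. The set of these weightings is $W(h)$.

An algorithm receives $\mathcal L$ and the table of all comparisons made by $h$, and must decide whether $W(h)\neq\emptyset$. We write $N$ for the size of the table.

A *conditional probability order* on an $n$-element set is a total preorder on the pairs $(A,B)$ of subsets with $B\ne\emptyset$. It is represented by positive weights $w$ if it is the order of the numbers $w(A\cap B)/w(B)$. We use the notation $W(h)$ for such orders too. For them, as for flat lattices, $N=2^{\Theta(n)}$.

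The *sign table* of positive weights on a finite set lists the signs of
$$w(A)w(D)-w(B)w(C)$$
for all subsets $A,B,C,D$. It determines the conditional probability order of $w$, and also the ranking by $\mu_w$ for any lattice on that set.

**Lemma 2.1.** *For matchings and conditional probability orders on $n$ elements, $W(h)$ has at most $2^{O(n^2)}$ connected components, and its emptiness can be decided in time $2^{O(n^2)}$.*

*Proof.* Consider a subset of $\mathbb R^n$ defined by $q\ge2$ sign conditions on polynomials of degree at most two with bounded integer coefficients. It has $q^{O(n)}$ components, and its emptiness can be decided in $q^{O(n)}$ bit operations [18]. Here $q=2^{O(n)}$. ∎

### 2.2 Masks and Oblivious Signs

To *adjoin a mask* $\theta$ to an ordered field $K$ means to order $K(\theta)$ so that $\theta$ exceeds all of $K$. Suppose that $\theta_1,\dots,\theta_d$ are adjoined in this order. Every non-zero element then has a leading term $c\,\theta^\alpha$ with $c\in K$ and $\alpha\in\mathbb Z^d$, and its sign is that of $c$. We call $\alpha$ its *exponent* over $K$. Exponents are compared lexicographically, starting with the last mask.

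**Lemma 2.2.**

1. *Let $v_1,\dots,v_l$ be positive elements with linearly independent exponents over $K$. The sign of a Laurent polynomial in the $v_i$ with coefficients in $K$ is determined by these exponents and the signs of the coefficients.*
2. *Given finitely many elements of $\mathbb R(\theta_1,\dots,\theta_d)$, the masks can be replaced by real numbers so that all these elements keep their signs.*

*Proof.* In (1), distinct monomials have distinct exponents, so the largest monomial with a non-zero coefficient decides. For (2), regard numerators and denominators as polynomials in $\theta_d$. By induction, specialise the other masks so that the leading coefficients keep their signs. Then take $\theta_d$ large. ∎

By (2) we may construct weights in a field with masks, as their sign table is also that of real weights. We shall build weights from an instance of some problem together with a solution of it. A reduction does not know a solution, which motivates the following notion.

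**Definition 2.2.** The signs of a family of expressions in such weights are *oblivious* if a polynomial-time algorithm, given the instance and the expression but no solution, returns a sign that is correct for every solution.

## 3 Concealing Numbers

In this section we construct weights that depend on real numbers $z_1,\dots,z_m$. Their sign table will be the same for all choices in which every $z_f$ stays away from the subset sums of a given list. We call the weighted elements *atoms*.

### 3.1 The Core

An instance consists of an integer $m$, a rational $\delta>0$, a list of positive rationals $g_1,\dots,g_p$ called the *pool*, and a list of positive rational *constants* containing $1$. A real number is *admissible* if its distance from every subset sum of the pool exceeds $\delta$. A solution is a vector $(z_1,\dots,z_m)$ of admissible numbers.

Number the entries of a $2\times2$ matrix row by row. Define the non-degenerate symmetric bilinear form $\langle\cdot,\cdot\rangle$ by
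$$\det(M+M')=\det M+\langle M,M'\rangle+\det M'.$$
Adjoin masks $j_1,\dots,j_4,a_1,\dots,a_m,s_1,\dots,s_m,T$ to $\mathbb R$ in this order, and call the resulting field $K$. With $t_f=Ts_f$ put
$$J=\begin{pmatrix}j_1&j_2\\ j_3&j_4\end{pmatrix},\qquad
M_f=\begin{pmatrix}t_fa_f-z_f&-t_f\\ t_fa_f^2-\delta^2/t_f&-t_fa_f-z_f\end{pmatrix}J .$$
Then $\det J>0$, and for every $x$ we have
$$\det(M_f+xJ)=\big((x-z_f)^2-\delta^2\big)\det J. \tag{1}$$
The coefficient of $T$ in $M_f$ is $s_fN_f$, where
$$N_f=H(a_f)J,\qquad H(a)=\begin{pmatrix}a&-1\\ a^2&-a\end{pmatrix}=\begin{pmatrix}1\\ a\end{pmatrix}\begin{pmatrix}a&-1\end{pmatrix}.$$
Since $a_f$ dominates the entries of $J$, all entries of $N_f$ and of $M_f$ are positive.

The *core* has one atom for each entry of each $M_f$, one for each entry of each $g_eJ$, and one for each constant. These numbers are the weights of the atoms.

A *core form* is a rational linear form in the entries of indeterminate matrices $\mathbf M_1,\dots,\mathbf M_m,\mathbf J$ and one more indeterminate $r$. Its value is obtained by substituting $M_f$, $J$ and $r=1$. A set of core atoms defines a core form in the obvious way, a constant $c$ contributing $cr$. We call it a *subset form*. In a subset form each entry of $\mathbf M_f$ has coefficient $0$ or $1$, and each entry of $\mathbf J$ has a subset sum of the pool as its coefficient.

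**Lemma 3.1.** *Let $X_1,\dots,X_4$ be core forms such that all four are subset forms, or $X_1=r$. Then the sign of the value of $\Phi=X_1X_4-X_2X_3$ is oblivious.*

*Proof.* Write
$$\Phi=\sum_f\Phi_f(\mathbf M_f)+\sum_{f<g}\Phi_{fg}(\mathbf M_f,\mathbf M_g)+\sum_f\big(\beta_f(\mathbf M_f,\mathbf J)+r\gamma_f(\mathbf M_f)\big)+\Phi_0(\mathbf J,r).$$
Here $\Phi_f$ and $\Phi_0$ are quadratic, $\Phi_{fg}$ and $\beta_f$ are bilinear, and $\gamma_f$ is linear. We expand the value in powers of $T$.

*The coefficient of $T^2$* is
$$\sum_f s_f^2\,\Phi_f(N_f)+\sum_{f<g}s_fs_g\,\Phi_{fg}(N_f,N_g).$$
This is an explicit polynomial in the masks that does not involve the $z_f$. If it is non-zero, it gives the sign.

Otherwise each summand vanishes identically, and hence for all real values of the masks. For real $a_f\ne a_g$, the rows $(a_f,-1)J$ and $(a_g,-1)J$ can be prescribed arbitrarily by choosing $J$. So $(N_f,N_g)$ ranges over a Zariski dense set of pairs of singular matrices, and each $N_f$ over a dense set of singular matrices. Singular matrices span all matrices, so $\Phi_{fg}=0$. The determinant is irreducible, so $\Phi_f=\lambda_f\det$ for a constant $\lambda_f$. By (1), the value of $\Phi_f$ does not involve $T$.

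*The coefficient of $T$* is now
$$\sum_fs_f\big(\beta_f(N_f,J)+\gamma_f(N_f)\big).$$
Again it does not involve the $z_f$, and it gives the sign if it is non-zero.

Otherwise $\beta_f(N_f,J)$ and $\gamma_f(N_f)$ vanish separately, since they have different degrees in $J$. Hence $\gamma_f=0$. Write $\beta_f(\mathbf M,\mathbf J)=\langle\mathbf M,B(\mathbf J)\rangle$ with a linear map $B$. For an invertible real matrix $J$ the matrices $H(a)J$ span a space of dimension three. This space is orthogonal to $J$, because $\det(H(a)J+xJ)=x^2\det J$. It is also orthogonal to $B(J)$, so $B(J)$ is a multiple of $J$. Every invertible matrix is thus an eigenvector of $B$, and $B$ is a scalar $\xi_f$.

*In the remaining case* we therefore have
$$\Phi=\sum_f\big(\lambda_f\det\mathbf M_f+\xi_f\langle\mathbf M_f,\mathbf J\rangle\big)+\Phi_0(\mathbf J,r).$$
If all $\lambda_f$ and $\xi_f$ vanish, the value is the explicit polynomial $\Phi_0(J,1)$. Assume that they do not.

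The quadratic form $\Phi=X_1X_4-X_2X_3$ has rank at most four. If $\lambda_f=0$ and $\xi_f\neq0$, its restriction to the variables $\mathbf M_f,\mathbf J$ has rank eight, which is impossible. So $\lambda_f\ne0$ for some $f$. With $x=\xi_f/\lambda_f$ we get
$$\Phi=\lambda_f\det(\mathbf M_f+x\mathbf J)+\Psi,$$
where $\Psi$ does not involve $\mathbf M_f$. The rank of $\Phi$ is $4+\operatorname{rank}\Psi$, so $\Psi=0$.

Let $\mathcal V$ be the four-dimensional space spanned by the entries of $\mathbf M_f+x\mathbf J$. The partial derivatives of $\Phi$ span $\mathcal V$, and they lie in the span of the $X_i$. Hence the $X_i$ form a basis of $\mathcal V$. As $r\notin\mathcal V$, they are subset forms. In particular,
$$X_1=\sum_{i=1}^4y_i(\mathbf M_{f,i}+x\mathbf J_i)$$
with $y_i\in\{0,1\}$ not all zero. So $x$ is a subset sum of the pool. By (1) and the admissibility of $z_f$, the sign is that of $\lambda_f$. ∎

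### 3.2 A Pool that Defines Bit Strings

Fix $k\ge1$. A *word* is an integer $\sum_{i<k}b_i4^i$ with all $b_i\in\{0,1\}$. Put
$$\Lambda=4^{k+1},\qquad Z=(k+1)\Lambda,\qquad\eta=4^{-k-2},\qquad\delta=\tfrac12-\eta .$$
The *word pool* consists of the following $3k+1$ numbers:

- $4^i$ for $0\le i<k$;
- $\Lambda+2\cdot4^i$ for $-1\le i<k$;
- $k$ copies of $\Lambda$.

**Lemma 3.2.** *If $y$ is a word, then $Z+y$ is admissible for the word pool. Conversely, if $-\eta<y<4^k-1$ and $Z+y$ is admissible, then $y$ differs from a word by less than $\eta$.*

*Proof.* Every subset sum has the form $c\Lambda+y$ with an integer $c$ and $y\in\frac12\mathbb Z\cap[0,4^k)$. The binary expansion of $y$ records which numbers of the first two kinds are used. The copies of $\Lambda$ can complete $c$ to $k+1$ exactly when at least one number of the second kind is used. So for $y\in\frac12\mathbb Z\cap[0,4^k)$, the number $Z+y$ is a subset sum if and only if $y$ is not a word. The first claim follows, as $\delta<\frac12$.

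The second claim is trivial for $y\le0$. Otherwise $y$ lies between an integer $i$ and a number $i'=i\pm\frac12$, both in $[0,4^k-1]$. As $Z+i'$ is a subset sum, we have $|y-i'|>\delta$, and so $|y-i|<\eta<\delta$. Thus $Z+i$ is not a subset sum, and $i$ is a word. ∎

**Example 3.1.** For $k=1$ the pool is $1,\ 16.5,\ 18,\ 16$, and $Z=32$. The subset sums in $[32,36)$ are $32.5,\ 33.5,\ 34,\ 34.5,\ 35,\ 35.5$. The admissible numbers in $[32,35]$ lie near $32$ or near $33$. By Lemma 3.1, both choices give the same sign table.

## 4 Concealing Equations

The atoms of the core have to be tied together by equations. We now enforce arbitrary equations through further atoms, while keeping all signs oblivious.

A *system* $\Sigma$ is a list of equations $x+y=z$ and $xy=z$ in positive unknowns. The equation $xx=x$ defines the constant $1$. Polynomial equations and strict inequalities can be put in this form by moving negative terms to the other side and introducing unknowns for intermediate results and slacks. Some unknowns are designated as *ports*.

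### 4.1 Gadgets

First replace each equation $x+y=z$ by
$$\big((R+x)+(Q+y)\big)+P=(R+Q)+(P+z)$$
with new unknowns $P,Q,R$. Introduce an unknown for each of the seven sums, using the same one for the two outermost sums. Replace each of the seven additions $X+Y=S$, with summands in the order written, by
$$uX=Y,\qquad u^+X=S$$
and the *side condition* $u^+=1+u$, where $u,u^+$ are new.

The resulting system $\Sigma'$ consists of multiplications and side conditions. Its solutions restrict to solutions of $\Sigma$. Each solution of $\Sigma$ extends to $\Sigma'$, for any positive $P,Q,R$.

Call the ports and all $u,u^+$ *exposed*. Give each unknown $x$ of $\Sigma'$ three *shares* $x^{(1)},x^{(2)},x^{(3)}$, and give each multiplication three symbols $\rho^{(1)},\rho^{(2)},\rho^{(3)}$ of its own. Shares, these symbols and the exposed unknowns are the *names*. Consider the following relations:

- (a) $x^{(i)}y^{(i)}\rho^{(i)}=z^{(i)}$, for each multiplication $xy=z$ and $i=1,2,3$;
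- (b) $\rho^{(1)}\rho^{(2)}\rho^{(3)}=1$, for each multiplication;
- (c) $x^{(1)}x^{(2)}x^{(3)}=x$, for each exposed $x$.

The *gadget* of a relation $\alpha\beta\gamma=\omega$ has four positions with the entries $(1,\alpha,\alpha\beta,\omega)$. In type (b) the fourth position is identified with the first. Each name of the relation *occurs* as a ratio of two positions: $\alpha,\beta,\gamma$ as the consecutive ratios, and $\omega$ as the last over the first.

Take two copies of each gadget, an *upper group* and a *lower group*. For each name, equate the ratio at every occurrence in an upper group with the ratio at every occurrence in a lower group. These equalities are the *links*. The number of positions is linear in the size of $\Sigma$.

**Lemma 4.1.** *Assign positive real numbers to the positions so that all links hold. Then all occurrences of a name have the same value. If these values satisfy the side conditions, then $\Sigma$ has a solution in which the ports take these values.*

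*Proof.* A name that occurs at all occurs in groups of both kinds, which gives the first claim. Relations (a), (b) and (c) hold because the ratios telescope. Give each unknown the product of its shares as its value. Multiplying (a) over $i$ and using (b) gives $xy=z$. By (c), the exposed unknowns keep their values. So we have a solution of $\Sigma'$. ∎

### 4.2 Oblivious Weights

Now let a core be given, and assign a core atom to each port. A solution consists of admissible $z_1,\dots,z_m$ and a solution of $\Sigma$ in $K$ in which every port equals the weight of its atom. From it we obtain weights for the positions in three stages.

1. For each addition of $\Sigma$, adjoin its $P,Q,R$ as masks in this order, and extend the solution to $\Sigma'$.
2. For each unknown $x$ of $\Sigma'$, adjoin $x^{(1)},x^{(2)}$ as masks and put $x^{(3)}=x/(x^{(1)}x^{(2)})$. Define $\rho^{(i)}$ by (a). Then (b) and (c) hold.
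3. For each group adjoin a mask, its *scale*. The weight of a position is its entry times the scale.

All links hold for these weights. For use in Section 6 we also allow *extra groups*. Each has its own scale, and its entries are affine functions of a single $u$ with rational coefficients.

**Lemma 4.2.** *For $i=1,\dots,4$ let $Y_i$ be the sum of a core form $X_i$ and a rational linear combination of weights of positions. If the $X_i$ are all subset forms, or $X_1=r$, then the sign of the value of $Y_1Y_4-Y_2Y_3$ is oblivious.*

*Proof.* We undo the three stages, applying Lemma 2.2(1) each time.

*Scales.* Expand in the scales. It suffices to find the sign of each coefficient. The constant coefficient is covered by Lemma 3.1. Any other coefficient has one of two shapes. Either it is a rational bilinear expression in the entries of two groups, possibly equal, or it is a combination of the entries of one group with core forms as coefficients.

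*Shares.* At most two groups are involved, so there is an index $i$ such that neither is of type (a) with index $i$. Use (b) to eliminate $\rho^{(i)}$, use (c) to eliminate $x^{(i)}$, and use (a) to express the other two symbols $\rho$ by shares. Every entry becomes a Laurent monomial in shares with index different from $i$, multiplied by an affine function of at most one further quantity. This quantity depends only on the group. It is a port or a $u$, since $u^+=1+u$.

The three shares of an unknown have exponents $(1,0)$, $(0,1)$ and $(-1,-1)$ in its two masks. Hence the shares with index different from $i$ have linearly independent exponents over the field of stage 1. We are left with coefficients that are polynomials in at most two quantities, each a port or a $u$.

*The quantities $u$.* The seven belonging to an addition $x+y=z$ are
$$\frac xR,\quad\frac yQ,\quad\frac zP,\quad\frac QR,\quad\frac{Q+y}{R+x},\quad\frac P{R+Q+z},\quad\frac{P+z}{R+Q}.$$
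Their exponents over $K$ are those of
$$R^{-1},\quad Q^{-1},\quad P^{-1},\quad Q/R,\quad Q/R,\quad P/R,\quad P/R.$$
These are non-zero and do not depend on the solution. Different additions use different masks. So any two distinct $u$ have independent exponents, except for the fourth and fifth, or the sixth and seventh, of one addition.

The fifth minus the fourth has leading term $y/R$. The seventh minus the sixth has leading term $z/R$. In these two cases rewrite the polynomial in terms of the smaller quantity and the difference. Both are positive, and their exponents are independent.

*Ports.* The coefficients that remain have the form
$$c_0+c_1p+c_2p'+c_3pp'\qquad\text{or}\qquad X+X'p,$$
with rational $c_i$, ports $p,p'$ and core forms $X,X'$. A port is the value of a known core form. So these coefficients are the values of
$$r(c_0r+c_1p+c_2p')-(-c_3p)p'\qquad\text{and}\qquad rX-(-X')p.$$
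Lemma 3.1 applies with $X_1=r$. ∎

## 5 Flat Lattices and Conditional Probability

We now combine the two constructions. The intermediate problem is the solution of linear equations in words.

**Definition 5.1.** A *word system* with parameters $(k,m)$ has $m$ unknowns ranging over the words with $k$ digits, and at most $m$ equations. Each equation sets a sum of at most four terms $\pm4^iy_f$, with $0\le i\le k$, equal to a given word.

Such a system has $km$ unknown bits, but we can encode it with $O(k+m)$ concepts.

### 5.1 From Word Systems to Matchings

**Lemma 5.1.** *There is a constant $c$ with the following property. Given a word system and $n\ge c(k+m)$, one can compute in time $2^{O(n)}$ a matching $h$ on the flat lattice with $n$ concepts for which there is a locally constant map from $W(h)$ onto the set of solutions. In particular, $W(h)$ is empty if and only if there is no solution. The same holds with a conditional probability order on $n$ elements in place of the matching.*

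*Proof.* **The atoms.** Take the core with $m$ matrices and the word pool. Its constants are:

- two atoms $e_1,e^*$ of weight $1$ and an atom $e_2$ of weight $2$;
- the powers $4^i$ for $0\le i<k$;
- the non-zero right-hand sides of the equations;
- at least one spare atom of weight $1$.

The core atoms in the first columns of the $M_f$, and $e^*$, are *upper*. The other core atoms are *lower*.

Let $\Sigma$ have a port for each core atom other than the spare ones. Denoting ports like their atoms, let $\Sigma$ state the following.

- (i) The ports of $e_1,e^*,e_2$ and of the powers $4^i$ have their intended values. The pool ports are the entries of $g_eJ$, for a matrix $J$ of unknowns with $\det J>0$.
- (ii) For unknowns $z_f$ we have $\langle M_f,J\rangle=-2z_f\det J$ and $\det M_f=(z_f^2-\delta^2)\det J$.
- (iii) The numbers $y_f=z_f-Z$ satisfy $-\eta<y_f<4^k-1$. They also satisfy the word system, with ports in place of its non-zero right-hand sides.

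The powers of $4$ and the numbers $Z,\eta,\delta$ can be defined once by $O(k)$ equations. After that each condition needs $O(1)$ equations, so $\Sigma$ has size $O(k+m)$.

Add an atom for every position of the groups of $\Sigma$, upper or lower according to its group. Add a further atom $\top$, and choose the number of spare atoms to make the total $n$. In the flat lattice, $\top$ is the top and a spare atom is the bottom.

**The tests.** Consider positive weights $v$ on the atoms other than $\top$, and write atoms for their weights. Below, $U'/U$ is an occurrence of a name in an upper group, and $V'/V$ is an occurrence in a lower group.

- (T1) $U'/V'=U/V$ for each link.
- (T2) $U'/(V+V')=U/V$ for each side condition, where $U'/U$ is $u^+$ and $V'/V$ is $u$.
- (T3) $U'/e=U/e_1$ for the port of a lower atom $e$, and $e/V'=e^*/V$ for the port of an upper atom $e$.
- (T4) $(e^*+e_1)/e_2=e^*/e_1$.
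- (T5) $e^*/e=e^*/v(B)$ for each right-hand side $e$, where $B$ is the set of atoms $4^i$ at the non-zero digits of that word.
- (T6) $v(A)/v(B)>v(C)/v(D)$ for each $f$ and each subset of the pool. Here $A,B,C,D$ collect the first, second, third and fourth entries of $M_f$ and of the chosen matrices $g_eJ$.

Every test compares $v(A)/v(B)$ with $v(C)/v(D)$, where $A\cap B=C\cap D=\emptyset$. The sets $A$ and $C$ contain exactly one upper atom each, while $B$ and $D$ contain none. No spare atom is used.

**Weights passing the tests yield a solution.** Let real weights $v$ pass all tests, and scale them so that $e_1=1$. By (T1), (T2) and Lemma 4.1 we obtain a solution of $\Sigma$. By (T3) the ports of lower atoms equal their weights. In particular $e_2=2$, so (T4) gives $e^*=1$. The ports of upper atoms therefore equal their weights too. By (T5) the right-hand sides are the intended ones.

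Condition (ii) gives identity (1), so by (T6) every $z_f$ is admissible. By Lemma 3.2, each $y_f$ is within $\eta$ of a word. Rounding to these words changes a left-hand side by less than $4\cdot4^k\eta=\frac14$. Both sides are then integers, so the words solve the word system. Since $z_f=-\langle M_f,J\rangle/(2\det J)$ depends continuously on $v$, the rounded solution is locally constant.

**Solutions yield weights passing the tests.** Given a solution $(y_f)$, the numbers $z_f=Z+y_f$ are admissible by Lemma 3.2. Sections 3 and 4 provide weights $v$ in a field with masks, and these pass all tests.

**The top concept.** Relate $v$ to weights $w$ on all atoms by
$$v(e)=w(e)+w(\top)\ \text{ for upper }e,\qquad v(e)=w(e)\ \text{ for lower }e. \tag{2}$$
For sets $A,B$ as in a test, $\mathcal F=A\cup\{\top\}$ and $\mathcal G=\mathcal F\cup B$ are filters, and
$$\mu_w(\mathcal F,\mathcal G)=\frac{v(A)}{v(A)+v(B)} .$$
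So each test is a comparison of two matching values.

For the weights $v$ of a solution, adjoin a last mask $1/\tau$, put $w(\top)=\tau$, and define the remaining weights by (2). They are positive. For arbitrary sets of atoms, expand $w(A)w(D)-w(B)w(C)$ in $\tau$. The constant coefficient is an expression from the sign table of $v$, so Lemma 4.2 applies with subset forms. The coefficient of $\tau$ is an integer combination $Y$ of weights of $v$, so Lemma 4.2 applies to $r\cdot Y-0\cdot0$. The coefficient of $\tau^2$ is a known integer. Hence the whole sign table of $w$ is oblivious.

**The matching.** Run the oblivious algorithm on all $16^n$ quadruples, and read off a relation on pairs of filters. If it is a total preorder that agrees with all tests, let $h$ induce this preorder. Otherwise let $h$ be constant, so that $W(h)=\emptyset$.

Every $w\in W(h)$ passes the tests via (2). It therefore yields a solution, in a locally constant way. Conversely, if a solution exists, the computed table is the sign table of its weights, so the first alternative occurs. By Lemma 2.2(2) these weights specialise to a point of $W(h)$. Identity (1) survives the specialisation, so this point yields the solution we started from.

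For conditional probability orders, read off the relation on all pairs $(A,B)$ with $B\ne\emptyset$. It includes the tests, and the argument is unchanged. ∎

### 5.2 From Formulas to Word Systems

We use the following theorem of Beneš [15]. Every permutation of $\{0,\dots,2^d-1\}$ is a product of $2d-1$ *layers*, computable in time polynomial in $2^d$. A layer is a permutation that, for one fixed $t$, either fixes a number or flips its binary digit $t$.

**Lemma 5.2.** *A 3-CNF formula with $s\ge2$ clauses can be transformed in polynomial time into a word system with $k,m=O(\sqrt{s\log s})$ that is solvable if and only if the formula is satisfiable.*

*Proof.* Let $E(x,y,z)$ say that exactly one of its arguments is true. The standard reduction to this relation (cf. [19]) replaces a clause $x\vee y\vee z$ by
$$E(\neg x,a,b)\wedge E(y,b,c)\wedge E(\neg z,c,d)$$
with new variables. A negated variable is replaced by a new variable $x'$ subject to $E(x,x',o)$, where $E(o,o,o')$ forces $o$ to be false. After repeating constraints and changing $s$ by a constant factor, we have $s$ constraints without negations, and $s$ is a power of two.

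Consider a string of $4s$ bits. Its first three quarters hold the first, second and third arguments of the constraints, and its last quarter is unused. Let $\pi$ permute the occurrences of each variable cyclically and fix the last quarter. A string describes a satisfying assignment exactly when its first three quarters add up to the all-ones string and it is invariant under $\pi$.

Let $k$ be the largest power of two with $k\le\sqrt{s\log_2s}$. Then $k$ divides $s$. Cut the string into words of $k$ digits. Adding three words produces no carries, so the first condition amounts to $s/k$ equations.

For the second condition, decompose $\pi$ into layers and introduce unknown words for all intermediate strings. Identify the output of the last layer with the input of the first. Consider a layer with digit $t$ and one of its input words $x$. Let the constant words $A_0,A_+,A_-$ mark the positions of $x$ that stay, move up and move down. Introduce six unknown words and the equations
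$$x-x_0-x_+-x_-=0,\qquad x_\sigma+x_\sigma'=A_\sigma\quad(\sigma\in\{0,+,-\}).$$
There are no carries, so these say exactly that $x_\sigma$ is the restriction of $x$ to the positions marked by $A_\sigma$, and $x'_\sigma$ its complement there.

Let $y$ be the corresponding output word. If $2^t<k$, positions move within their word. We then require
$$by=bx_0+b^2x_++x_-,\qquad b=4^{2^t},$$
where $b^2\le4^k$. If $2^t\ge k$, positions move between $x$ and a partner word $\tilde x$, keeping their place within the word. We then require $y=x_0+\tilde x_++\tilde x_-$.

In total there are $O((s/k)\log s)=O(\sqrt{s\log s})$ unknowns and equations. Add unused unknowns if there are fewer unknowns than equations. ∎

### 5.3 The Main Result

ETH implies that satisfiability of 3-CNF formulas with $s$ clauses cannot be decided in time $2^{o(s)}$ [20].

**Theorem 5.3.** *The following statements hold for matchings on the flat lattice with $n$ concepts, and for conditional probability orders on $n$ elements.*

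1. *Whether $W(h)\ne\emptyset$ can be decided in time $2^{O(n^2)}=N^{O(\log N)}$.*
2. *Under ETH it cannot be decided in time $2^{o(n^2/\log n)}=N^{o(\log N/\log\log N)}$.*
3. *The maximum number of connected components of $W(h)$ is $2^{\Theta(n^2)}$.*

*Proof.* Lemma 2.1 gives (1) and the upper bound in (3).

By Lemmas 5.2 and 5.1, a formula with $s$ clauses is transformed into an equivalent instance with $n=\Theta(\sqrt{s\log s})$. This takes time $2^{O(n)}=2^{o(s)}$. Since $n^2/\log n=\Theta(s)$, statement (2) follows.

For the lower bound in (3), apply Lemma 5.1 to the word system with $k=m=\lfloor n/(2c)\rfloor$ and no equations. It has $2^{k^2}$ solutions, and a locally constant map is constant on each component. ∎

By *nondeterministic ETH* we mean that unsatisfiability of 3-CNF formulas with $s$ clauses cannot be certified in nondeterministic time $2^{o(s)}$, cf. [21].

**Corollary 5.4.** *Under ETH, the two problems of Theorem 5.3 are neither in $\mathsf P$ nor NP-hard. Under nondeterministic ETH they are not in $\mathsf{coNP}$.*

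*Proof.* Polynomial time is excluded by Theorem 5.3(2). NP-hardness would give a quasi-polynomial algorithm for satisfiability by Theorem 5.3(1). A certificate for $W(h)=\emptyset$ verifiable in time $N^{O(1)}$ would, through the reduction, certify unsatisfiability in time $2^{o(s)}$. ∎

Under ETH this excludes every characterisation by constraints that can be checked in polynomial time, including infinite schemes that can be checked by linear programming.

## 6 Lattices of Width Two

A lattice has *width* at most two if it has no three pairwise incomparable concepts. It then has $O(n^2)$ filters, so the table has polynomial size. On a chain, every comparison is linear in the logarithms of the weights of the filters, and total preservation is a linear program. We show that width two already gives the full complexity of real algebra.

Solvability of systems in the sense of Section 4 is $\exists\mathbb R$-hard. Indeed, solvability of polynomial equations over the reals is $\exists\mathbb R$-complete [22], and each real unknown is a difference of two positive ones.

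**Theorem 6.1.** *Deciding whether $W(h)\neq\emptyset$ for a matching $h$ on a lattice of width two is $\exists\mathbb R$-complete.*

*Proof.* Membership is immediate from Definition 2.1. For hardness, let $\Sigma$ be a system without ports. Use the trivial core, consisting of the constant $1$ only. To the groups of Section 4 add the extra groups
$$\Delta=(1,2,2,3),\qquad\Delta'=(1,2,3,4),\qquad\Delta_u=(u,1,1+u,2),$$
the last for each side condition. Call these *diamonds*. In each of them the first entry is the smallest, the last is the largest, and the outer entries have the same sum as the inner ones. Finally add a group with the single entry $1$ and the largest scale.

**The lattice.** We build it in levels from the top, each concept lying below all concepts of earlier levels. Go through the groups in order of increasing scale.

A group other than a diamond, with $d$ distinct entries, contributes $d$ levels of one concept each. A position with the $i$-th smallest entry corresponds to the filter ending at the $i$-th of these levels. The order of the entries is oblivious by Lemma 4.2.

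A diamond contributes a level with one concept, followed by a level with two concepts $C,C'$. Its positions correspond to the filters $\mathcal F$, $\mathcal F\cup\{C\}$, $\mathcal F\cup\{C'\}$ and $\mathcal F\cup\{C,C'\}$, where $\mathcal F$ ends at the first of these levels.

Every level with two concepts lies between two levels with one concept. So this is a lattice of width two, and each filter corresponds to a position.

Given a solution of $\Sigma$, there is an additive $w$ that gives each filter the weight of its position, because of the equal sums in the diamonds. It is positive, since all weights of a later group exceed those of an earlier group. A comparison of matching values is the sign of $Y_1Y_4-Y_2Y_3$ for four filter weights. It is oblivious by Lemma 4.2.

**The tests.** Write $p_i,q_i,d_i$ for the weights of the filters of $\Delta,\Delta',\Delta_u$. The tests are all links, the equalities
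$$\frac{p_2}{p_1}=\frac{q_2}{q_1},\qquad\frac{p_3}{p_1}=\frac{q_2}{q_1},\qquad\frac{p_4}{p_1}=\frac{q_3}{q_1},\qquad\frac{p_2}{p_1}=\frac{q_4}{q_2},$$
and, for each side condition,
$$\frac{d_1}{d_2}=u,\qquad\frac{d_3}{d_2}=u^+,\qquad\frac{d_4}{d_2}=\frac{p_2}{p_1}.$$
Here $u$ and $u^+$ stand for their occurrences in upper groups. Each test has the form $w(\mathcal F_1)/w(\mathcal F_2)=w(\mathcal G_1)/w(\mathcal G_2)$, with the $\mathcal F_i$ in one group and the $\mathcal G_i$ in a later one. So it says that $\mu_w(\mathcal F_1,\mathcal G_1)=\mu_w(\mathcal F_2,\mathcal G_2)$. The weights obtained from a solution pass all tests.

Conversely, let any weighting pass the tests. The filter weights of $\Delta$ and $\Delta'$ are then proportional to $(1,a,a,b)$ and $(1,a,b,a^2)$, with $a>1$. Additivity gives $1+b=2a$ and $1+a^2=a+b$, and hence $a=2$. Additivity in $\Delta_u$ now gives $u+2=1+u^+$, which is the side condition. By Lemma 4.1, $\Sigma$ is solvable.

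**The reduction.** Compute the lattice and all comparisons obliviously, in polynomial time. If the result is not a total preorder that agrees with the tests, output a constant matching on a fixed lattice of width two. Otherwise output the computed ranking. By the above and Lemma 2.2(2), the output is totally preserved by some weighting exactly when $\Sigma$ is solvable. ∎

The plausibility constraints of [1] quantify over concepts and filters. Up to the normalisation of the largest value to $1$, they are first-order sentences about membership and the comparisons made by $h$. We allow arbitrary first-order sentences in this language, together with the lattice order.

**Corollary 6.2.** *No such sentence holds, among the matchings on lattices of width two, exactly for those with $W(h)\ne\emptyset$.*

*Proof.* For $b\in\{0,1\}^l$ with $l>12$, let $\Sigma_b$ consist of $oo=o$, $o+o=x_0$, $x_lo=x_0$ and, for $i=1,\dots,l$,
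$$x_io=x_{i-1}\ \text{ if }b_i=0,\qquad x_ix_{i-1}=o\ \text{ if }b_i=1 .$$
These equations force $o=1$ and $x_0=2$, and each bit $b_i=1$ inverts the current value. So $\Sigma_b$ is solvable exactly when $b$ has even parity.

Apply the construction above, with the same order of masks for all $b$. For either value of $b_i$, its gadgets of types (a) and (b) have four and three distinct entries respectively. Hence the lattice does not depend on $b$, and it has $O(l)$ filters. The procedure of Lemma 4.2 inspects only the gadgets that appear in an expression. Each entry of the computed table therefore depends on at most four fixed bits of $b$.

Any three entries, and any single test, are thus shared with a solvable instance: if necessary, flip a bit on which they do not depend. So the computed table is always a total preorder that agrees with the tests. It is totally preserved by some weighting exactly when $b$ has even parity.

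A first-order sentence about this table can be evaluated by circuits of constant depth and polynomial size in the bits of $b$. Such circuits cannot compute parity [23]. ∎

## 7 Conclusions

Comparisons between different requested profiles change the nature of the weighting problem. On lattices of width two, total preservation is $\exists\mathbb R$-complete and is not captured by any finite list of first-order plausibility constraints. On flat lattices, and for comparative conditional probability, the weights for one complete ranking can have $2^{\Theta(n^2)}$ components. Under ETH, deciding whether such weights exist requires quasi-polynomial time.

Two questions remain. The first is the factor $\log n$ between the exponents in Theorem 5.3. It arises only in the routing step of Lemma 5.2, since Lemma 5.1 accommodates $\Omega(n^2)$ unknown bits. The second concerns ties. Our tests use them, and we have not shown that the lower bounds hold for rankings whose only ties are those shared by all weightings.
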